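\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\step}{\mathit{step}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\lb}{V_{\mathit{lb}}}
\newcommand{\ub}{V_{\mathit{ub}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\startpara}[1]{\medskip\noindent\textbf{#1.}}

\title{Point-Based Value Iteration for POMDPs with Probabilistic
Neural Perception:\\ Piecewise Constant $\alpha$-Functions of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

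\begin{document}
\maketitle

\begin{abstract}
Neuro-symbolic POMDPs describe an agent that observes a continuous environment
through a neural classifier. The NS-HSVI algorithm of Yan et al.\ solves them
to accuracy $\eps$ using piecewise constant $\alpha$-functions. Its guarantee
requires deterministic perception, finite branching and exact closure under
Bellman backups, and gives no bound on the number of regions.

We remove these three requirements. A variant of NS-HSVI with rounded backups
has the same guarantees for every model definable in an o-minimal structure,
under an arbitrary noise distribution. This covers softmax sampling, smooth
activations and nonlinear dynamics. For piecewise affine models in dimension
$e$, with $M$ pieces per step and discount factor $\beta\neq1/M$, each
$\alpha$-function has $O(\eps^{-e\max\{1,\ln M/\ln(1/\beta)\}})$ polyhedral
regions, and we prove a matching lower bound. For invertible pieces on a
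bounded domain we obtain an exponent that does not depend on the network. For
rigid dynamics it equals $e$ at every discount factor. By contrast, exact
backups can need an arbitrarily large exponent for contractions of an interval.
\end{abstract}

\noindent\textit{Keywords:} neuro-symbolic systems, continuous-state POMDPs,
probabilistic perception, heuristic search value iteration, cuttings

\section{Introduction}

Autonomous systems often pair a learnt classifier with a symbolic controller.
Synthesising such controllers with guarantees is difficult, because the
environment is continuous and the classifier makes the closed loop
discontinuous. Yan, Santos, Norman, Parker and Kwiatkowska~\cite{Yan} model
these systems as \emph{neuro-symbolic POMDPs} (NS-POMDPs). They show that
maxima of finitely many piecewise constant (PWC) $\alpha$-functions are closed
under the Bellman operator~\cite[Theorem~1]{Yan}. Their main algorithmic
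result~\cite[Theorem~3]{Yan} is that NS-HSVI, a version of heuristic search
value iteration~\cite{HSVI}, terminates with $\eps$-close bounds on the value
and an $\eps$-optimal strategy.

Both results rely on exact backups, which has two consequences. First, many
models are excluded. If the percept is sampled from a softmax layer, or the
dynamics have Gaussian noise, then a single backup can produce a function that
is not PWC. Probabilistic perception is listed as future work in~\cite{Yan}.
Second, each backup intersects the partitions arising from all noise outcomes.
The resulting number of regions is not analysed in~\cite{Yan}, and its total
exceeds a million in one of the reported experiments.

We address both issues by rounding each backup on a small partition. To find
the partition, we run a plan from two states using the same random choices.
The rewards agree until some decision boundary separates the two runs. We
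therefore weight each boundary by its probability and its discount, and seek
regions that are crossed by little weight.

\startpara{Contributions}
Let $e$ be the dimension of the environment and $\beta$ the discount factor.
For $\rho\ge1$, put
\[
 \gamma(\rho)=e\cdot\max\Big\{1,\frac{\ln\rho}{\ln(1/\beta)}\Big\}.
\]
\begin{enumerate}
\item We extend all three guarantees of \cite[Theorem~3]{Yan}, and uniform
approximation by value iteration, to all definable models with arbitrary
noise (Theorems~\ref{thm:vi} and~\ref{thm:hsvi}).
\item For piecewise affine models with $M$ pieces, including ReLU networks with
softmax sampling, our $\alpha$-functions have $O(\eps^{-\gamma(M)})$ regions
when $\beta M\ne1$. The bound does not depend on the noise distribution.
\item For invertible pieces on a bounded domain, the exponent can be replaced by
$\gamma(\Lambda\kappa^{e(e-1)/2})+o(1)$, where $\Lambda$ and $\kappa$ are the
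rates of expansion and distortion of the dynamics. The network affects only
the $o(1)$ term.
\item We prove lower bounds for any method that outputs PWC $\alpha$-functions.
They match the first bound up to a constant, and the second exponent when
$\kappa=1$ and $\Lambda$ is an integer (Theorem~\ref{thm:lower}). For every $D$
we also give a model on which the original NS-HSVI uses $\Omega(\eps^{-D})$
regions and ours uses at most $\eps^{-1-o(1)}$ (Theorem~\ref{thm:exact}).
\end{enumerate}

\startpara{Structure of the paper}
Section~\ref{sec:bg} collects the results we cite, and Section~\ref{sec:model}
defines the models. Sections~\ref{sec:vi} and~\ref{sec:hsvi} treat value
iteration and heuristic search, and Section~\ref{sec:lower} gives the lower
bounds. Related work and conclusions follow. Theorem~\ref{thm:hsvi} is proved
in the text and the other results in the Appendix.

\section{Background}\label{sec:bg}

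\startpara{Notation}
A \emph{finite connected partition} (FCP) divides a set into finitely many
connected Borel sets, called \emph{regions}. A function is PWC if it is
constant on the regions of some FCP. A \emph{polyhedron} is a finite
intersection of open or closed half-spaces. We write $\ip fb=\int f\,db$. An
affine function $h$ on $\R^e$ \emph{separates} $x$ and $y$ if exactly one of
$h(x),h(y)$ is positive, and it \emph{splits} a set if it separates two of its
points. The functions separating $x$ and $y$ form a set
$\Sep(x,y)\subseteq\R^{e+1}$. The symbol $C_e$ denotes constants that depend
only on $e$.

\startpara{Definable sets}
Fix an o-minimal expansion of the real field~\cite{vdD}. Its \emph{definable}
sets include the semialgebraic sets. They are Borel and have finitely many
connected components, each definable. Definable functions are closed under
composition and definable case distinctions. The fibres of a definable set
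form a \emph{definable family}, and such a family has finite VC
dimension~\cite[Chapters~3 and~5]{vdD}. There is one such structure containing
the exponential, the error function, and sine and cosine on bounded
intervals~\cite{vdDM,Speissegger}.

\startpara{Samples and cuttings}
Consider a definable family, a Borel probability measure $m$ and
$0<\theta\le1/2$. We use the following facts. In the first two, the constants
depend only on the VC dimension.
\begin{itemize}
\item[(F1)] There is a list of $O(\theta^{-2}\ln(1/\theta))$ points whose
empirical measure is within $\theta$ of $m$ on every member of the
family~\cite{VC}.
\item[(F2)] There is a set of $O(\theta^{-1}\ln(1/\theta))$ points that meets
every member of measure greater than $\theta$~\cite{HW,BEHW}.
\item[(F3)] For any finite list of hyperplanes, with repetitions allowed, $\R^e$
can be covered by at most $C_e\theta^{-e}$ closed, possibly unbounded simplices
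with disjoint interiors, each interior meeting at most a fraction $\theta$ of
the list~\cite{CF,Matousek,Chazelle}. This is called a \emph{cutting}.
\item[(F4)] A family of $N$ subsets of a finite set shatters at least $N$
subsets of that set~\cite{Pajor}.
\end{itemize}

\section{Neuro-Symbolic POMDPs}\label{sec:model}

We collect all the randomness of one step in a \emph{seed}. An agent state $o$
stands for a pair of a local state and a percept.

\begin{definition}[NS-POMDP]
An NS-POMDP has a finite set $S_A$ of agent states and, for each $o\in S_A$, a
finite nonempty set $\Delta(o)$ of actions and a nonempty Borel set
$X_o\subseteq\R^e$ of environment states. Seeds are drawn independently from a
Borel probability measure $\nu$ on a Euclidean space. In state $(o,x)$, action
$a\in\Delta(o)$ and seed $w$ give the reward $r(o,x,a,w)\in[0,1-\beta]$ and the
next state $\step(o,x,a,w)=(o',x')$, where $x'\in X_{o'}$. Both maps are Borel,
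and $0<\beta<1$.
\end{definition}

A strategy sees only the agent states and its own actions. It aims to maximise
the expected $\beta$-discounted sum of rewards. Any bounded reward can be
rescaled to $[0,1-\beta]$, so that values lie in $[0,1]$.

\startpara{Classes of models}
The models of~\cite{Yan} have deterministic perception and finite branching,
and satisfy \cite[Assumption~1]{Yan}. That assumption says that rewards are PWC
and that, for every FCP, the probabilities of entering its regions are
constant on the regions of another FCP. We call these models \emph{exactly
closed}. None of these conditions is imposed on the following classes.

\begin{definition}[Definable model]
A model is \emph{definable} if the sets $X_o$ and the maps $r$ and $\step$ are
definable. The measure $\nu$ is arbitrary.
\end{definition}

\begin{definition}[Polyhedral model]
A model is \emph{polyhedral with $M$ pieces}, where $M\ge2$, if all $X_o$ equal
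one polyhedron $X$ and, for each $(o,a,w)$, the step is computed by a binary
tree with at most $M$ leaves. An internal node tests whether $h(x)>0$ for an
affine function $h$. A leaf specifies the reward, the next agent state and an
affine map $x\mapsto x'$. The tree and its labels depend on $w$ in a Borel
manner.
\end{definition}

\begin{definition}[Expansion and distortion]
A polyhedral model is \emph{regular} if $X$ is bounded and the linear parts $A$
of its leaf maps are invertible, with $\|A\|$ and $\|A\|\|A^{-1}\|$ bounded
over all leaves and seeds. Let $\Lambda_t$ and $\kappa_t$ be the suprema of
these two quantities over products of $t$ linear parts. Both sequences are
submultiplicative, and we put
\[
 \Lambda=\max\{1,\lim\nolimits_t\Lambda_t^{1/t}\},\qquad
 \kappa=\lim\nolimits_t\kappa_t^{1/t}.
\]
\end{definition}

\begin{example}
Networks built from ReLU, sigmoid, tanh, GELU and softmax layers are definable.
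So are dynamics built from arithmetic, comparisons and trigonometric functions
of bounded angles.

Now take piecewise affine dynamics, rewards that are constant on finitely many
polyhedra, and a ReLU network with logits $f_i$. Sampling from the softmax is
the same as taking $\arg\max_i(f_i(x')+G_i)$ with independent standard Gumbel
variables $G_i$. If we put the $G_i$ in the seed, the model is polyhedral.
Dropout masks, random weights, and additive process or sensor noise can be put
in the seed too.

In the parking case study of~\cite{Yan} all linear parts are the identity. In
the collision avoidance study they are the identity or one fixed shear. Hence
$\Lambda=\kappa=1$ in both. This remains so under all the forms of randomness
just listed, with the convention of~\cite{Yan} that a move out of $X$ leaves
the state unchanged.
\end{example}

\startpara{Beliefs}
A belief is a pair $(o,b)$, where $b$ is any Borel probability measure on
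$X_o$. Under action $a$, let $P(o'\mid o,b,a)$ be the probability of observing
$o'$. When it is positive, let $b^{a,o'}$ be the conditional law of the next
environment state.

\section{Value Iteration}\label{sec:vi}

\subsection{Value Functions}

Write $R_{o,a}(x)=\E_w\,r(o,x,a,w)$. The value function $V^\star$ is the unique
bounded fixed point of the monotone $\beta$-contraction
\[
 [TV](o,b)=\max_{a\in\Delta(o)}\Big\{\ip{R_{o,a}}b+
 \beta\sum_{o'}P(o'\mid o,b,a)\,V(o',b^{a,o'})\Big\}.
\]
The \emph{exact backup} of a tuple $\bar\alpha=(\alpha_{o'})_{o'\in S_A}$ of
bounded Borel functions is
\[
 [B_{o,a}\bar\alpha](x)=R_{o,a}(x)+\beta\,\E_w\,\alpha_{o'}(x'),
 \qquad (o',x')=\step(o,x,a,w).
\]
Given finite nonempty sets $\Gamma_o$ of functions on $X_o$, let
$V^\Gamma(o,b)=\max_{\alpha\in\Gamma_o}\ip\alpha b$. When the functions are
PWC, $V^\Gamma$ is called P-PWLC~\cite{Yan}. Conditioning on $o'$ and
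maximising separately for each $o'$ gives
\begin{equation}\label{eq:backup}
 [TV^\Gamma](o,b)=\max_{a\in\Delta(o)}\
 \max_{\bar\alpha\in\prod_{o'}\Gamma_{o'}}\ip{B_{o,a}\bar\alpha}b .
\end{equation}

A \emph{plan} at $o$ is a finite policy tree. It is either the empty plan
$\bot$, with value $v_\bot=0$, or a pair $\pi=(a,(\pi_{o'})_{o'})$ of an action
in $\Delta(o)$ and a plan at each $o'$, with value
$v_\pi=B_{o,a}(v_{\pi_{o'}})_{o'}$. Thus $v_\pi:X_o\to[0,1]$. Applying
\eqref{eq:backup} to the iterates $T^t0$ shows that
$V^\star(o,b)=\sup_\pi\ip{v_\pi}b$. In particular, $V^\star(o,\cdot)$ is convex
and $1$-Lipschitz for the total variation distance $d_{\mathrm{TV}}$, as in
\cite[Theorem~2]{Yan}.

\subsection{PWC Approximations}

An \emph{$\eta$-partition} for a plan $\pi$ at $o$ is an FCP of $X_o$ such that
$|v_\pi(x)-v_\pi(y)|\le\eta$ whenever $x$ and $y$ lie in the same region. The
next theorem is the main technical result. Its bounds are uniform over plans
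of all depths, and no boundary points are excluded.

\begin{theorem}[Small partitions]\label{thm:part}
Let $0<\eta<1$ and $H=\lceil\ln(2/\eta)/\ln(1/\beta)\rceil$.
\begin{enumerate}
\item[(a)] In an exactly closed or definable model, every plan has an
$\eta$-partition. In a definable model its regions can be taken definable.
\item[(b)] In a polyhedral model with $M$ pieces, every plan has an
$\eta$-partition into at most $C_e(W/\eta)^e$ polyhedra, where
$W=M\sum_{t<H}(\beta M)^t$.
\item[(c)] In a regular polyhedral model, every plan has an $\eta$-partition
into at most $\eta^{-\gamma(\Lambda\kappa^{e(e-1)/2})-o(1)}$ polyhedra as
$\eta\to0$. The $o(1)$ term depends on the model but not on the plan.
\end{enumerate}
\end{theorem}

\subsection{Value Iteration with Rounded Backups}

In the rest of this section and the next, the model is exactly closed,
definable or polyhedral. Fix $0<\eps\le1$ and set
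\[
 c=\eps/4,\qquad \zeta=(1-\beta)\eps/8,\qquad \eta=(1-\beta)\zeta .
\]
We store a plan with each $\alpha$-function. The pair $(\alpha,\pi)$ is
\emph{valid} if $|\alpha+c-v_\pi|\le\zeta$ everywhere. The pair $(-c,\bot)$ is
valid. Since $\zeta\le c$, every valid pair has $\alpha\le v_\pi$.

\begin{definition}[Rounded backup]
Given $o$, an action $a\in\Delta(o)$ and pairs $(\alpha_{o'},\pi_{o'})$ for
$o'\in S_A$, let $\pi=(a,(\pi_{o'})_{o'})$. Take an $\eta$-partition for $\pi$
from Theorem~\ref{thm:part} and a point $x_\phi$ in each region $\phi$. The
\emph{rounded backup} is the pair $(\alpha^\star,\pi)$, where
\[
 \alpha^\star(x)=[B_{o,a}\bar\alpha](x_\phi)-2\zeta\qquad\text{for }x\in\phi .
\]
\end{definition}

The partition is chosen for the plan, and does not refine the preimages of the
partitions of the $\alpha_{o'}$. This is why regions do not accumulate over
successive backups.

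\begin{lemma}[Approximate closure]\label{lem:round}
A rounded backup of valid pairs is valid, and
$B_{o,a}\bar\alpha-4\zeta\le\alpha^\star\le B_{o,a}\bar\alpha$ on $X_o$.
\end{lemma}

\begin{theorem}[Uniform approximation]\label{thm:vi}
Let $\Gamma^0_o=\{(-c,\bot)\}$, and let $\Gamma^{t+1}_o$ contain one rounded
backup at $o$ for each action and each tuple from $\Gamma^t$. Then
$V^t=V^{\Gamma^t}$ is P-PWLC and, at every belief,
\[
 0\le V^\star-V^t\le\eps/2+(1+c)\beta^t .
\]
In particular, $V^\star$ is a uniform limit of P-PWLC functions.
\end{theorem}

\section{Heuristic Search Value Iteration}\label{sec:hsvi}

\subsection{Lower and Upper Bounds}

The lower bound is $\lb=V^\Gamma$. For the upper bound we follow~\cite{Yan} and
keep finite sets $\Upsilon_o$ of points $(b_i,y_i)$. We define
\[
 \ub(o,b)=\min\Big\{1,\ \inf_\lambda\Big[\sum_i\lambda_iy_i+
 K\Big(b,\sum_i\lambda_ib_i\Big)\Big]\Big\},
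\]
where $\lambda$ ranges over probability vectors on $\Upsilon_o$ and $K$ is any
function with $K\ge d_{\mathrm{TV}}$ and $K(b,b)=0$. Then $\ub(o,b_i)\le y_i$.
If all $y_i\ge V^\star(o,b_i)$, convexity and the Lipschitz property give
$\ub\ge V^\star$.

Let $\gap=\ub-\lb$. To absorb the rounding loss we use the thresholds
$\eps_t=\frac\eps2(1+\beta^{-t})$, which satisfy
\begin{equation}\label{eq:thresholds}
 \eps_0=\eps,\qquad \beta\eps_{t+1}+4\zeta=\eps_t .
\end{equation}

\subsection{NS-HSVI with Rounded Backups}

\begin{algorithm}[ht]
\caption{NS-HSVI with rounded backups, from the initial belief $(o_0,b_0)$}
\label{alg:hsvi}
\begin{algorithmic}[1]
\State $\Gamma_o\gets\{(-c,\bot)\}$ and $\Upsilon_o\gets\varnothing$ for all $o$
\While{$\gap(o_0,b_0)>\eps$} \Call{Explore}{$o_0,b_0,0$}
\EndWhile
\Function{Explore}{$o,b,t$}
\If{$\gap(o,b)\le\eps_t$} \Return
\EndIf
\State $\hat a\gets$ a maximising action in $[T\ub](o,b)$
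\State $\hat o\gets$ a possible observation $o'$ maximising
 $P(o'\mid o,b,\hat a)\big(\gap(o',b^{\hat a,o'})-\eps_{t+1}\big)$
\State \Call{Explore}{$\hat o,b^{\hat a,\hat o},t+1$}
\State add to $\Gamma_o$ the rounded backup of a maximiser $(a,\bar\alpha)$ in
 \eqref{eq:backup} at $(o,b)$
\State add $(b,[T\ub](o,b))$ to $\Upsilon_o$
\EndFunction
\end{algorithmic}
\end{algorithm}

Parts 1--3 of the following theorem are the guarantees of
\cite[Theorem~3]{Yan}, now for a larger class of models. Part~4 has no
counterpart there.

\begin{theorem}[NS-HSVI with rounded backups]\label{thm:hsvi}
For every exactly closed, definable or polyhedral model and every initial
belief, Algorithm~\ref{alg:hsvi} terminates. On termination:
\begin{enumerate}
\item $\ub(o_0,b_0)-\lb(o_0,b_0)\le\eps$;
\item $\lb$ is P-PWLC and $\lb\le V^\star\le\ub$ at every belief;
\item the one-step lookahead strategy for $\lb$ is $\eps$-optimal at
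$(o_0,b_0)$;
\item in a polyhedral model with $M$ pieces, each $\alpha$-function has
\[
 O(\eps^{-\gamma(M)})\ \text{ if }\beta M\ne1,\qquad
 O\big(\eps^{-e}\ln^e(2/\eps)\big)\ \text{ if }\beta M=1
\]
polyhedral regions, with constants depending only on $e$, $\beta$ and $M$. In a
regular model, using the smaller of the partitions in
Theorem~\ref{thm:part}(b) and (c), the number is also at most
$\eps^{-\gamma(\Lambda\kappa^{e(e-1)/2})-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All stored pairs are valid by Lemma~\ref{lem:round}, so $\lb\le V^\star$. If
$\ub\ge V^\star$, then $T\ub\ge V^\star$, so each new point of $\Upsilon$
preserves $\ub\ge V^\star$. This proves part~2. Moreover, $\lb$ never decreases
and $\ub$ never increases.

Call an action--observation history of length $t$ \emph{closed} if its belief
has gap at most $\eps_t$, and \emph{open} otherwise. Closed histories stay
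closed. Since $\gap\le1+c$ and $\eps_t\to\infty$, only finitely many histories
are ever open. In one iteration of the main loop, consider the last open
history visited, with belief $(o,b)$ and length $t$. Its recursive call returns
without changing either bound. By the choice of $\hat o$, every possible
successor under $\hat a$ is closed. By \eqref{eq:backup} and
Lemma~\ref{lem:round}, the gap at $(o,b)$ after the update is at most
\begin{align*}
 [T\ub](o,b)-[T\lb](o,b)+4\zeta
 &\le\beta\sum_{o'}P(o'\mid o,b,\hat a)\,\gap(o',b^{\hat a,o'})+4\zeta\\
 &\le\beta\eps_{t+1}+4\zeta=\eps_t ,
\end{align*}
where the displayed bounds are those before the update. Each iteration thus
closes a history. This proves termination and part~1.

Every member of $\Gamma_o$ lies below an exact backup of members of $\Gamma$.
For the constant $-c$ this holds because rewards are nonnegative, and for the
others by Lemma~\ref{lem:round}. Hence $\lb\le T\lb$. The lookahead strategy
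attains the maximum in $T\lb$. Iterating the inequality along its beliefs shows
that its expected reward is at least
$\lb(o_0,b_0)\ge V^\star(o_0,b_0)-\eps$, which is part~3.

For part~4, apply Theorem~\ref{thm:part} with $\eta=(1-\beta)^2\eps/8$. If
$\beta M<1$, then $W=O(1)$. If $\beta M=1$, then $W=MH$. If $\beta M>1$, then
$W/\eta=O(M^H)=O(\eta^{-\ln M/\ln(1/\beta)})$.
\end{proof}

\begin{remark}[Computation]
As in~\cite{Yan}, the theorem treats integrals and operations on regions as
exact. A rounded backup needs a partition and one expectation per region. The
partitions are built from the finite samples in (F1) and (F2). Such samples
always exist, and independent draws provide them with arbitrarily high
probability. In Theorem~\ref{thm:part}(b), the sample has
$O((W/\eta)^2\ln(W/\eta))$ members for fixed confidence, and each is drawn by
simulating at most $H$ steps. The partition produced by exact backups is never
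constructed.
\end{remark}

\section{Optimality of the Region Bounds}\label{sec:lower}

An \emph{$\eps$-certificate} is a P-PWLC function $V^\Gamma\le V^\star$ with
$V^\Gamma(o_0,b_0)\ge V^\star(o_0,b_0)-\eps$. Both NS-HSVI and
Algorithm~\ref{alg:hsvi} produce one. Its \emph{size} is the largest number of
regions of one of its $\alpha$-functions. The lower bounds allow arbitrary
connected regions.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $e$ and $\beta$. The following polyhedral models exist, each with
$X=[0,1]^e$ and $b_0$ uniform.
\begin{enumerate}
\item[(a)] For each integer $M>1/\beta$, a model with $M$ pieces whose
$\eps$-certificates have size $\Omega(\eps^{-\gamma(M)})$, and a regular model
with $\Lambda=M$ and $\kappa=1$ with the same property.
\item[(b)] For each $\eps$, a model with two pieces and finitely many seeds
whose $\eps$-certificates have size $\Omega(\eps^{-e})$, with a constant
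depending only on $e$.
\item[(c)] One regular model with two pieces and $\Lambda=\kappa=1$ whose
$\eps$-certificates have size at least $\eps^{-e+o(1)}$.
\end{enumerate}
\end{theorem}

Thus, for $\beta M\ne1$, the smallest certificate has size
$\Theta(\eps^{-\gamma(M)})$ in the worst case over models with $M$ pieces. The
models in (a) and (b) have trivial perception and finite branching. Allowing
probabilistic perception and arbitrary noise therefore does not raise this
worst case. The next result shows that exact backups do not attain the bounds
of Theorem~\ref{thm:hsvi}.

\begin{theorem}[Cost of exact backups]\label{thm:exact}
For every $\beta$ and integer $n\ge2$ there is a regular model with $e=1$, two
pieces, $2n$ seeds and $\Lambda=\kappa=1$ with the following property. From any
initial belief, the certificate returned by the NS-HSVI algorithm of~\cite{Yan}
has size $\Omega(\eps^{-\ln n/\ln(1/\beta)})$, whereas that of
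Algorithm~\ref{alg:hsvi} has size at most $\eps^{-1-o(1)}$.
\end{theorem}

\section{Related work}

Porta et al.~\cite{Porta} introduced $\alpha$-functions for continuous POMDPs,
and Feng et al.~\cite{Feng} used exact piecewise representations for structured
continuous models. NS-POMDPs, P-PWLC functions and the upper bound used here
are from~\cite{Yan}. The extension to one-sided games~\cite{YanGames} keeps
deterministic perception, finite branching and the closure assumption.
Sch\"afers et al.~\cite{Schafers} use the output of an image classifier in the
belief updates of existing solvers. We know of no earlier matching bounds on
the number of regions for these models.

Simplifying a piecewise function after each backup is an established idea for
MDPs~\cite{LiLittman,Vianna}, and depth thresholds with slack appear in HSVI for
games~\cite{Horak}. The tight discretisation bounds of Chow and
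Tsitsiklis~\cite{CT} assume Lipschitz transition densities, which our models
need not have. Monte Carlo value iteration~\cite{Bai} represents
$\alpha$-functions implicitly by policy graphs and evaluates them by
simulation. Combining fixed seeds with uniform convergence goes back to Ng and
Jordan~\cite{Pegasus}.

The proof of Theorem~\ref{thm:part}(a) uses the method of Karpinski and
Macintyre~\cite{KM} for approximating definable volumes. The block argument and
the induction on dimension in Lemma~\ref{lem:local} come from the entropy
theory of Buzzi~\cite{Buzzi97,Buzzi01}. The rate $\kappa^{e(e-1)/2}$ is that of
Kruglikov and Rypdal~\cite[Corollary~3]{KR} for a single piecewise affine map.
We adapt their argument to feedback plans and arbitrary seed distributions.
The weighting of decision boundaries and the multiscale count then turn such
growth rates into bounds on $\alpha$-functions.

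\section{Conclusions}

Rounded backups extend NS-HSVI to probabilistic perception, smooth networks,
nonlinear dynamics and arbitrary noise. For piecewise affine models they give
$\alpha$-functions of optimal worst-case size, up to a logarithmic factor to
the power $e$ when $\beta M=1$.

Our bounds concern each $\alpha$-function in fixed dimension. They do not reduce
the number of $\alpha$-functions, and we have not implemented the method. For
general definable models the regions may be curved, and we prove only that
there are finitely many. The optimal exponent for regular models with
$\kappa>1$ remains open.

\appendix
\section{Proofs from Section~\ref{sec:vi}}

\begin{proof}[Proof of Theorem~\ref{thm:part}(a)]
In an exactly closed model, exact backups of PWC functions are PWC. By
induction, $v_\pi$ is PWC.

In a definable model, let $\pi$ have depth $t$. Its discounted return
$G(x,\omega)\in[0,1]$ is a definable function of $x$ and of the seeds
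$\omega=(w_0,\dots,w_{t-1})$. The sets
$D_x=\{(\omega,u):0\le u<G(x,\omega)\}$ form a definable family. Under the
product of $\nu^t$ and the uniform law on $[0,1]$, the measure of $D_x$ is
$v_\pi(x)$. Take a list from (F1) with $\theta=\eta/2$, and let $\tilde v(x)$ be
the fraction of the list lying in $D_x$. Then $|\tilde v-v_\pi|\le\eta/2$, and
$\tilde v$ is definable and takes finitely many values. The connected
components of its level sets form an $\eta$-partition.
\end{proof}

\startpara{Branches and cuts}
Consider a polyhedral model, a plan $\pi$ and seeds $w_0,w_1,\dots$. Among the
points of $X$ from which $\pi$ takes at least $t$ actions, group those that
reach the same leaves in steps $0,\dots,t-1$. We call the groups
\emph{$t$-branches}. There are at most $M^t$ of them. On each, the agent state
and the remaining plan at time $t$ are constant, and the environment state is
$g(x)$ for one affine map $g$. If the remaining plan is not $\bot$, the
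\emph{cuts} of the branch are the functions $h\circ g$, where $h$ ranges over
the fewer than $M$ tests in the tree used at step $t$.

Let $Q$ be a box or $\R^e$. Define a measure $m_{t,Q}$ on affine functions by
letting $m_{t,Q}(U)$ be the expected number of cuts in $U$, with multiplicity,
of the $t$-branches that meet $Q$. For a given sequence of leaves, meeting $Q$
is a semialgebraic condition on the labels, so this is well defined.

\begin{lemma}[Separation]\label{lem:sep}
If $x,y\in X\cap Q_t$ for all $t<H$, then
\[
 |v_\pi(x)-v_\pi(y)|\le\frac\eta2+\sum_{t<H}\beta^t\,m_{t,Q_t}(\Sep(x,y)).
\]
\end{lemma}
\begin{proof}
Run $\pi$ from $x$ and $y$ with the same seeds. If the runs do not reach
different leaves before step $H$, their returns differ by at most
$\beta^H\le\eta/2$. If they first do so at step $t<H$, the returns differ by at
most $\beta^t$. In that case $x$ and $y$ share a $t$-branch, which meets $Q_t$,
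and one of its cuts separates them. The probability of this is at most
$m_{t,Q_t}(\Sep(x,y))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}(b)]
Draw a random affine function as follows. Choose $t<H$ with probability
$M(\beta M)^t/W$ and draw the seeds. Choose $t$ leaf indices and one test index
uniformly from $\{1,\dots,M\}$. Follow $\pi$ through these leaves, and output
the chosen test at step $t$ composed with the leaf maps. If an index does not
exist or the plan has stopped, output $0$. The law $m$ of the output satisfies
$\sum_{t<H}\beta^tm_{t,\R^e}\le Wm$.

Put $\theta=\eta/(4W)$. Apply (F1) to $m$ and the semialgebraic family
$\{\Sep(x,y)\}$. Then apply (F3) to the zero sets of the nonconstant functions
in the resulting list.

We turn the cutting into a partition. For each $x$, the point
$x+(s,s^2,\dots,s^e)$ lies in the interior of one fixed simplex for all small
$s>0$. Assign $x$ to that simplex. Whether a point of a simplex is assigned to
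it depends only on which defining inequalities are tight there. The points
assigned to a simplex therefore form a union of at most $C_e$ of its relatively
open faces. These faces partition $\R^e$ into at most $C_e\theta^{-e}$
polyhedra.

Suppose that $x,y$ lie in one such face and $h(x)>0\ge h(y)$. Extending the
segment slightly beyond $y$ gives a point of the face where $h<0$. So the zero
set of $h$ meets the interior of the simplex. Hence at most a fraction $\theta$
of the list separates $x$ and $y$, and $m(\Sep(x,y))\le2\theta$.
Lemma~\ref{lem:sep} gives $|v_\pi(x)-v_\pi(y)|\le\eta/2+2W\theta=\eta$ when
$x,y\in X$. It remains only to intersect the faces with $X$.
\end{proof}

For part~(c) we first show that few branches meet a small set.

\begin{lemma}[Local growth]\label{lem:local}
In a regular model, let $\chi>\kappa^{e(e-1)/2}$. There is a constant $C$ such
that, for every plan, every $t$ and every box $Q$ of diameter at most
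$\Lambda^{-t}$, the expected number of $t$-branches meeting $Q$ is at most
$C\chi^t$.
\end{lemma}

\begin{proof}
For $\omega=(w_0,\dots,w_{t-1})$, let $\cH(\omega)$ be the finite set of
functions $h\circ g_{j-1}\circ\dots\circ g_0$ with $j<t$. Here $g_i$ is any leaf
map of any tree for the seed $w_i$, and $h$ is any test of any tree for $w_j$.
A set $D\subseteq X$ is \emph{centred} on a nonempty affine subspace $F$ if
every member of $\cH(\omega)$ that splits $D$ vanishes on $F$.

For $0\le d\le e$, let $Z_d(\omega)$ be the largest number of $t$-branches of one
plan that meet a set centred on a subspace of codimension $d$. It suffices to
consider sets of at most $M^t$ points. Thus $Z_d$ is a semialgebraic function of
the labels, and is measurable. Put $z_d(t)=\E Z_d$. We claim that
\begin{equation}\label{eq:mult}
 \limsup_{t\to\infty}z_d(t)^{1/t}\le\kappa^{d(d-1)/2}.
\end{equation}
For $d=0$, no member of $\cH(\omega)$ splits a centred set, so $Z_0\le1$.

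\emph{Good blocks.} Fix $L\ge1$. A block $\omega$ of $L$ seeds is
\emph{$\delta$-good} if the zero hyperplanes of the nonconstant members of
$\cH(\omega)$ satisfy two conditions.
\begin{itemize}
\item[(G1)] If some of them have linearly independent unit normals $n_i$, then
$\max_i|n_i\cdot u|>\delta$ for every unit vector $u$ in the span of the $n_i$.
\item[(G2)] If some of them all meet one closed ball of radius $\delta$, then
they have a common point.
\end{itemize}
Each block is $\delta$-good for all small $\delta$. Indeed, there are finitely
many subfamilies, (G1) follows by compactness, and (G2) holds because an
inconsistent linear system has positive least-squares residual. Choose
$\delta=\delta(L)\le1$ so that a block fails to be good with probability at most
$M^{-L}$. For a block, put
\[
 Y_d=Z_d+M^L\,\mathbf 1[\text{the block is not good}],
 \qquad\text{so that}\quad \E Y_d\le z_d(L)+1 .
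\]

\emph{Induction step.} Let $d\ge1$, fix $t=kL$ seeds and a plan, and let $D$ be
centred on $F$ of codimension $d$. The set $D\cap F$ meets at most one branch.
For $x\notin F$, let $u_F(x)$ be the unit vector normal to $F$ that points from
$F$ to $x$. A set disjoint from $F$ is \emph{narrow about $F$} if its image
under $u_F$ has diameter at most $\delta$. Divide $D\setminus F$ into at most
$C_e\delta^{1-d}$ narrow pieces.

We follow the pieces through the $k$ blocks. At the start of a block, each piece
$D'$ will be a subset of $g(D)$ that is narrow about $F'=g(F)$, where $g$
composes the leaf maps used so far by that piece. Suppose that a function $h$ of
the current block splits $D'$. Then $h\circ g$ splits $D$, so $h$ vanishes on
$F'$. With $n=\nabla h/\|\nabla h\|$, the sign of $h(x)$ is that of
$n\cdot u_{F'}(x)$. Narrowness gives $|n\cdot u_{F'}(x)|\le\delta$ for all
$x\in D'$.

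In a good block, (G1) now shows that these normals cannot span the
$d$-dimensional normal space of $F'$. So the functions that split $D'$ vanish on
a common subspace of codimension $d-1$. Whether or not the block is good, $D'$
therefore meets at most $Y_{d-1}$ of the $L$-branches of its remaining plan.

On each such branch the block acts by an affine map with condition number at
most $\kappa_L$. The induced map $\bar A$ between the normal spaces of $F'$ and
of its image is a quotient map, so it too has condition number at most
$\kappa_L$. Thus $u\mapsto\bar Au/\|\bar Au\|$ is $2\kappa_L$-Lipschitz on the
unit sphere, which has dimension $d-1$. The image of each part of $D'$ can
therefore be divided into at most $C_e\kappa_L^{d-1}$ narrow pieces.

The blocks are independent, so
\[
 z_d(kL)\le1+C_e\delta^{1-d}\big(C_e\kappa_L^{d-1}(z_{d-1}(L)+1)\big)^k .
\]
Fewer than $L$ further steps multiply the count by at most $M^L$. Hence the left
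side of \eqref{eq:mult} is at most
$(C_e\kappa_L^{d-1}(z_{d-1}(L)+1))^{1/L}$ for every $L$. Letting $L\to\infty$
and using the induction hypothesis proves \eqref{eq:mult}.

\emph{Small sets.} Divide $Q\cap X$ into at most $C_e\delta^{-e}$ pieces of
diameter at most $\delta\Lambda^{-t}$. At each time $iL\le t$ we keep pieces of
diameter at most $\delta\Lambda^{iL-t}\le\delta$. A function that splits a piece
vanishes somewhere in its convex hull. In a good block, (G2) shows that all such
functions have a common zero, so the piece is centred on a point. Thus each
piece meets at most $Y_e$ branches during a block.

Each resulting image can be divided into at most $C_eq_L^e$ pieces of the next
permitted diameter, where $q_L=\max\{1,\Lambda_L/\Lambda^L\}$. The expected
number of $t$-branches meeting $Q$ is therefore at most
\[
 M^LC_e\delta^{-e}\big(C_eq_L^e(z_e(L)+1)\big)^{\lfloor t/L\rfloor}.
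\]
Since $q_L^{1/L}\to1$, by \eqref{eq:mult} we can fix $L$ so that the expression
in the outer parentheses is at most $\chi^L$.
\end{proof}

\begin{lemma}[Counting patterns]\label{lem:patterns}
Let $Q$ be bounded and convex, and let $h_1,\dots,h_n$ be affine functions. The
number of patterns $(\mathbf 1[h_i(x)>0])_i$ with $x\in Q$ is at most the number
of sets $I\subseteq\{1,\dots,n\}$, including the empty set, such that the $h_i$
with $i\in I$ have linearly independent gradients and a common zero in
$\overline Q$.
\end{lemma}
\begin{proof}
By (F4), it suffices to check both properties for a set $I$ on which all
$2^{|I|}$ patterns occur. If there is no common zero, then $0$ lies outside the
compact convex image of $\overline Q$ under $(h_i)_{i\in I}$. So some combination
$\sum_I\lambda_ih_i$ is positive on $Q$. This contradicts the pattern in which
$h_i>0$ exactly when $\lambda_i<0$.

If the gradients are dependent, the common zero gives an identity
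$\sum_I\lambda_ih_i=0$ with some $\lambda_i>0$. This contradicts the pattern in
which $h_i>0$ exactly when $\lambda_i>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}(c)]
Fix $\chi>\kappa^{e(e-1)/2}$. Implied constants may depend on the model and on
$\chi$. After rescaling, $X$ lies in a half-open cube of diameter $1$. Let
$\ell_t$ be the least power of two with $\ell_t\ge\Lambda^t$. Divide the cube
into $\ell_t^e$ equal half-open \emph{cubes of level $t$}. These grids are
nested.

By Lemma~\ref{lem:local} there is $C\ge2$ such that $m_{t,Q}$ has mass at most
$C\chi^t$ for every cube $Q$ of level $t$. For $t<H$, apply (F2) to the
normalisation of this measure with $\theta=\eta/(2HC(\beta\chi)^t)$. We have
$\theta\le1/2$ because $\beta^t>\eta/2$, and $\ln(1/\theta)=O(H)$. We obtain a
set $N_{t,Q}$ of at most
\[
 n_t=O\big(H^2(\beta\chi)^t/\eta\big)
\]
affine functions with the following property. If no member separates $x$ and
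$y$, then $\beta^tm_{t,Q}(\Sep(x,y))\le\eta/(2H)$. For the zero measure we take
the empty set.

For a cube $Q$ of level $H$, let $Q_t$ be its ancestor at level $t$. Partition
$Q\cap X$ by the patterns of all the functions in $N_{t,Q_t}$ for $t<H$. The
regions are polyhedra, and they form an $\eta$-partition by
Lemma~\ref{lem:sep}.

By Lemma~\ref{lem:patterns}, it remains to count pairs consisting of a cube $Q$
of level $H$ and $k\le e$ of its functions with independent gradients and a
common zero in $\overline Q$. Let the functions have levels
$t_1\le\dots\le t_k$. We use the fact that an affine subspace of dimension $j$
meets the closures of at most $C_e\ell^j$ cubes of an $\ell\times\dots\times\ell$
grid.

There are $\ell_{t_1}^e$ choices of $Q_{t_1}$, and then at most $n_{t_1}$ choices
of the first function. Once $Q_{t_i}$ and the first $i$ functions are chosen,
their common zero set has dimension $e-i$. This leaves at most
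$C_e(\ell_{t_{i+1}}/\ell_{t_i})^{e-i}$ choices of $Q_{t_{i+1}}$, and then at most
$n_{t_{i+1}}$ choices of the next function. Finally, there are at most
$C_e(\ell_H/\ell_{t_k})^{e-k}$ choices of $Q$. The product is at most
$C_e\ell_H^{e-k}\prod_{i\le k}\ell_{t_i}n_{t_i}$, a bound that also holds for
$k=0$.

Sum over $k$ and over the levels. Using $\ell_t\le2\Lambda^t$ and
$\beta^H=\Theta(\eta)$, the number of regions is at most
\[
 C_e\Big(\ell_H+\sum_{t<H}\ell_tn_t\Big)^e
 =O\Big(\Big(\frac{H^2}{\eta}\sum_{t\le H}(\beta\Lambda\chi)^t\Big)^e\Big)
 =O\big(H^{3e}\eta^{-\gamma(\Lambda\chi)}\big).
\]
This holds for every $\chi>\kappa^{e(e-1)/2}$, and $\gamma$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $f=B_{o,a}\bar\alpha$. Validity of the inputs gives
$|f+\beta c-v_\pi|\le\beta\zeta$. Since $c-2\zeta=\beta c$, for $x\in\phi$ we have
$\alpha^\star(x)+c=f(x_\phi)+\beta c$. This is within $\beta\zeta+\eta=\zeta$ of
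$v_\pi(x)$, so the new pair is valid. Also
$|f(x)-f(x_\phi)|\le\eta+2\beta\zeta\le2\zeta$, which gives
$f-4\zeta\le\alpha^\star\le f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
Lemma~\ref{lem:round} and \eqref{eq:backup} give
$TV^t-4\zeta\le V^{t+1}\le TV^t$. Initially $0\le V^\star-V^0\le1+c$. Since $T$
is a monotone $\beta$-contraction, induction gives
$0\le V^\star-V^t\le4\zeta/(1-\beta)+(1+c)\beta^t$. Finally,
$4\zeta/(1-\beta)=\eps/2$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

All models in this appendix have one action in each agent state. Hence
$V^\star(o_0,b)=\ip vb$ for one function $v$. Testing on point masses shows that
every $\alpha\in\Gamma_{o_0}$ in a certificate satisfies $\alpha\le v$. One of
them must also satisfy $\ip{v-\alpha}{b_0}\le\eps$.

\begin{lemma}[Peaks]\label{lem:peaks}
Suppose that $[0,1]^e$ contains $P$ closed boxes with disjoint interiors. Suppose
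that the interior of each box $Q$ contains a \emph{core} $Q'$ of volume at least
$u$ with $\inf_{Q'}v\ge\sup_{\partial Q}v+\lambda$. If $\alpha\le v$ is PWC with
at most $P/2$ regions, then $\int(v-\alpha)\ge Pu\lambda/2$.
\end{lemma}
\begin{proof}
At least $P/2$ boxes contain no whole region in their interior. For such a box
$Q$, every region that meets $Q'$ also meets $\partial Q$, since regions are
connected. So $\alpha\le\sup_{\partial Q}v\le v-\lambda$ on $Q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) For $z\in[0,1]$, let $d(z)=\min\{\lfloor Mz\rfloor,M-1\}$ and
$\tau(z)=Mz-d(z)$. The agent states are $0,\dots,e$, with $o_0=0$. From state $0$
the agent moves to a uniformly chosen $i\ge1$, with no reward and no change in
$x$. It then stays in state $i$. There it earns $1-\beta$ if $d(x_i)=M-1$ and $0$
otherwise, and $x_i$ is replaced by $\tau(x_i)$. This model has $M$ pieces.
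Applying $\tau$ to every coordinate instead gives a regular model with
$\Lambda=M$ and $\kappa=1$. In both models,
\[
 v(x)=\frac\beta e\sum_{i=1}^eg(x_i),\qquad
 g(z)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbf 1[d(\tau^tz)=M-1].
\]
On $[0,1/M)$ we have $g\le\beta$. Also $g(0)=0$, while $g(1/M)$ is $0$ if $M\ge3$
and $1-\beta<\beta$ if $M=2$. So $g\le\beta-\mu$ at both endpoints of
$J=[0,1/M]$, for some $\mu>0$. Choose $k\ge1$ with $e\beta^{k+1}\le\mu/2$. On
$J'=(1/M-M^{-k-1},1/M)$ the first digit is $0$ and the next $k$ digits are $M-1$,
so $g\ge\beta-\beta^{k+1}$.

For $0\le j<M^t$ and $z\in[0,1)$, the value $g((j+z)M^{-t})$ is $\beta^tg(z)$
plus a term that does not depend on $z$. The $M^{et}$ boxes
$\prod_iM^{-t}(j_i+J)$, with cores $\prod_iM^{-t}(j_i+J')$, therefore satisfy
Lemma~\ref{lem:peaks} with $u=M^{-e(t+k+1)}$ and $\lambda=\beta^{t+1}\mu/(2e)$.
With at most $M^{et}/2$ regions, the error is at least $c_0\beta^t$ for a
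constant $c_0>0$. Taking the largest $t$ with $c_0\beta^t>\eps$ gives size
$\Omega(\eps^{-e\ln M/\ln(1/\beta)})$.

(b), (c) Let $p_1\ge p_2\ge\cdots$ be finitely or countably many positive numbers
with sum $1$. Let $J_k$ be consecutive closed intervals of lengths $p_k$ in
$[0,1]$, and let $(l_k,u_k)$ be the middle half of $J_k$. There is one agent
state, and $x$ never changes. The seed picks a uniform coordinate $i$, an index
$k$ with probability $p_k$, and, by a fair coin, one of the tests $x_i>l_k$ and
$x_i<u_k$. The reward is $1-\beta$ if the test holds and $0$ otherwise. Then
\[
 v(x)=\frac12+\frac1{2e}\sum_{i=1}^e\sum_kp_k\,\mathbf 1[l_k<x_i<u_k].
\]
Apply Lemma~\ref{lem:peaks} to the $n^e$ boxes $\prod_iJ_{k_i}$ with all
$k_i\le n$, whose cores are the products of the middle halves. With at most
$n^e/2$ regions, the error is at least
\[
 (np_n/2)^e\,p_n/(4e).
\]
For (b), take $p_1=\dots=p_n=1/n$, where $n$ is the largest integer below
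$2^{-e}/(4e\eps)$. For (c), take $p_k$ proportional to $1/(k\ln^2(k+1))$. The
displayed error is then of order $n^{-1}(\ln n)^{-2e-2}$, which exceeds $\eps$
for some $n=\eps^{-1+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose $n$ numbers in $(0,1/4)$ and $n$ in $(3/4,1)$, all linearly independent
over $\mathbb Q$. The seed $w$ is uniform on these numbers. Take $X=[0,1]$, one
agent state, the transition $x\mapsto(2x+w)/3$ and the reward
$(1-\beta)\mathbf 1[x>1/2]$. The bound for Algorithm~\ref{alg:hsvi} is part~4 of
Theorem~\ref{thm:hsvi}.

On this model the algorithm of~\cite{Yan} starts from $\alpha=0$ and performs
exact backups on all of $X$. Each of its $\alpha$-functions is therefore a
$t$-step value $v_t$. Three consecutive seeds above $3/4$ take any state above
$1/2$, so $v\ge c_0:=(1-\beta)\beta^3/8$. Thus $v-v_t\ge c_0\beta^t$, and the
certificate must contain some $v_t$ with $c_0\beta^t\le\eps$.

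The function $v_t$ is a positive combination of the functions $\mathbf 1[x>y]$,
where $y$ ranges over the images of $1/2$ under fewer than $t$ of the inverse
maps $y\mapsto(3y-w)/2$. If $y\in(1/4,1/2]$, the $n$ small seeds keep $y$ in
$(1/4,3/4)$. If $y\in[1/2,3/4)$, the $n$ large seeds do. So at least $n^{t-1}$
seed sequences of length $t-1$ give thresholds in $(1/4,3/4)$.

These thresholds are distinct. Suppose that two different sequences gave the
same one. By linear independence, comparing the coefficients of a suitable seed
would make $3/2$ a root of a nonzero polynomial with coefficients in
$\{0,\pm1\}$. This is impossible, since $3/2$ is not an algebraic integer. Hence
$v_t$ takes at least $n^{t-1}=\Omega(\eps^{-\ln n/\ln(1/\beta)})$ values, and
needs at least that many regions.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Yan} R.~Yan, G.~Santos, G.~Norman, D.~Parker, M.~Kwiatkowska,
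Point-based value iteration for POMDPs with neural perception mechanisms,
arXiv:2306.17639.
\bibitem{HSVI} T.~Smith, R.~Simmons, Heuristic search value iteration for
POMDPs, UAI 2004.
\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.
\bibitem{vdDM} L.~van den Dries, C.~Miller, On the real exponential field with
restricted analytic functions, Israel J. Math. 85 (1994).
\bibitem{Speissegger} P.~Speissegger, The Pfaffian closure of an o-minimal
structure, J. Reine Angew. Math. 508 (1999).
\bibitem{VC} V.~Vapnik, A.~Chervonenkis, On the uniform convergence of relative
frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971).
\bibitem{HW} D.~Haussler, E.~Welzl, $\eps$-nets and simplex range queries,
Discrete Comput. Geom. 2 (1987).
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~Warmuth, Learnability
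and the Vapnik--Chervonenkis dimension, J. ACM 36 (1989).
\bibitem{CF} B.~Chazelle, J.~Friedman, A deterministic view of random sampling
and its use in geometry, Combinatorica 10 (1990).
\bibitem{Matousek} J.~Matou\v{s}ek, Cutting hyperplane arrangements, Discrete
Comput. Geom. 6 (1991).
\bibitem{Chazelle} B.~Chazelle, Cutting hyperplanes for divide-and-conquer,
Discrete Comput. Geom. 9 (1993).
\bibitem{Pajor} A.~Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach},
Hermann, 1985.
\bibitem{Porta} J.~Porta, N.~Vlassis, M.~Spaan, P.~Poupart, Point-based value
iteration for continuous POMDPs, J. Mach. Learn. Res. 7 (2006).
\bibitem{Feng} Z.~Feng, R.~Dearden, N.~Meuleau, R.~Washington, Dynamic
programming for structured continuous Markov decision problems, UAI 2004.
\bibitem{YanGames} R.~Yan, G.~Santos, G.~Norman, D.~Parker, M.~Kwiatkowska,
Partially observable stochastic games with neural perception mechanisms,
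arXiv:2310.11566.
\bibitem{Schafers} M.~Sch\"afers, M.~Krale, T.~Sim\~ao, N.~Jansen, M.~Weininger,
Perception-based beliefs for POMDPs with visual observations, arXiv:2602.05679.
\bibitem{LiLittman} L.~Li, M.~Littman, Lazy approximation for solving continuous
finite-horizon MDPs, AAAI 2005.
\bibitem{Vianna} L.~Vianna, S.~Sanner, L.~de Barros, Bounded approximate symbolic
dynamic programming for hybrid MDPs, UAI 2013.
\bibitem{Horak} K.~Hor\'ak, B.~Bo\v{s}ansk\'y, V.~Kova\v{r}\'ik, C.~Kiekintveld,
Solving zero-sum one-sided partially observable stochastic games, Artif.
Intell. 316 (2023).
\bibitem{CT} C.-S.~Chow, J.~Tsitsiklis, The complexity of dynamic programming,
J. Complexity 5 (1989).
\bibitem{Bai} H.~Bai, D.~Hsu, W.~S.~Lee, V.~Ngo, Monte Carlo value iteration for
continuous-state POMDPs, WAFR 2010.
\bibitem{Pegasus} A.~Ng, M.~Jordan, PEGASUS: a policy search method for large
MDPs and POMDPs, UAI 2000.
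\bibitem{KM} M.~Karpinski, A.~Macintyre, Approximating the volume of general
Pfaffian bodies, LNCS 1261, Springer, 1997.
\bibitem{Buzzi97} J.~Buzzi, Intrinsic ergodicity of affine maps in $[0,1]^d$,
Monatsh. Math. 124 (1997).
\bibitem{Buzzi01} J.~Buzzi, Piecewise isometries have zero topological entropy,
Ergodic Theory Dynam. Systems 21 (2001).
\bibitem{KR} B.~Kruglikov, M.~Rypdal, Entropy via multiplicity,
arXiv:math/0505019.
\end{thebibliography}
\end{document}
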